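# The Capacity of Memory-Bounded Continual Learning on the Permutation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheap regularizers such as elastic weight consolidation (EWC) do well when a model is trained sequentially on randomly permuted copies of one task. Heckel (2021) explained this with a Gaussian mixture model whose class means lie on a hypercube, in which EWC is optimal for two tasks. We determine how far this success extends, for all algorithms with limited memory. With random means in dimension $d$ and total noise variance $\nu$, the number of tasks that a linear classifier can learn to a small risk $\varepsilon$ is asymptotically
$$K^*=\frac{d}{2\log(1/\varepsilon)}\,\log\Big(1+\min\Big\{\frac1\nu,\;2\log\frac1\varepsilon\Big\}\Big).$$
A rule that stores one vector reaches $K^*$, and no algorithm with $d^2/\mathrm{polylog}(1/\varepsilon)$ bits exceeds it, although joint training does. In particular, without noise, the memory needed to retain every task jumps from $O(d\log d)$ to $d^2/\mathrm{polylog}(d)$ bits at $d\log\log d/(2\log d)$ tasks.

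## 1 Introduction

Suppose a classifier is trained on a long sequence of unrelated tasks and can carry only a limited number of bits from one task to the next. How many tasks can it learn before it forgets?

Heckel [Hec21] compared two ways of spending memory. EWC [Kir+17] keeps the parameters and one importance weight per parameter. Regularization with sketched Jacobians (RSJ) keeps several vectors per task and has guarantees for general data. In Heckel's permuted MNIST experiment with a two-layer network, the additional memory brings no benefit.

To explain this, Heckel modeled each task as a Gaussian mixture with class means on a hypercube. He proved that for two tasks with non-negatively correlated means, suitably tuned EWC is optimal [Hec21, Thm. 3]. He also suggested that methods which succeed on a broad range of problems may require much more memory.

We show that the same hypercube model contains both regimes, and we locate the boundary between them. We make three contributions:

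- Our main result is a lower bound with a sharp constant. For any fixed $\delta>0$, every algorithm that stores at most $d^2/\mathrm{polylog}(1/\varepsilon)$ bits and outputs a linear classifier has risk above $\varepsilon$ after $(1+\delta)K^*$ tasks. Computation is unrestricted, so the bound covers regularization, sketching and replay alike.
- We give a matching algorithm that learns $(1-\delta)K^*$ tasks with $O(d\log d)$ bits. It multiplies the weights by a factor slightly larger than one and then fits the new task.
- We extend Heckel's optimality theorem for EWC to many tasks, with regularization parameters tuned in hindsight. By the lower bound, this tuning cannot in general be done online with small memory.

Thus, to first order, all memory budgets between nearly linear and nearly quadratic have the same capacity, and this capacity is strictly below that of joint training.

### 1.1 Related work

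The closest lower bound is due to Dagan, Kur and Shamir [DKS19]. They show that finding a linear separator in one pass takes $\Omega(d^2)$ bits. Their instance consists of $\Theta(d)$ examples from a specially constructed distribution over data sets. Our instance has independent uniform means, needs only $o(d)$ of them, and identifies the number at which hardness begins, including the constant. In exchange, we lose a polylogarithmic factor in memory and do not obtain an exponentially small success probability. Other quadratic memory bounds concern learning a hidden parameter from samples [SSV19, BBS22, Ope26]. Here there is no shared parameter, and the learner is tested on the tasks it has seen.

Memory lower bounds for continual learning are known for worst-case task families [KHD20, CPP22] and for two-task regression with quadratic regularizers [LWB25]. Specific algorithms have been analyzed on linear tasks [Evr+22], randomly rotated tasks [GH23], and high-dimensional regression with tuned L2 penalties [Kar+26]. In the noiseless case our problem is that of storing random patterns in a perceptron. Its offline capacity is of order $d$ [Cov65], while error-free Hebbian storage works on the scale $d/\log d$ [McE+87]. We are not aware of an earlier sharp threshold for this problem that holds for all memory-bounded learners.

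Several of our ideas have precedents. The algorithm cancels interference from past tasks and treats future tasks as noise, as in dirty paper coding [Cos83]. Its geometric schedule resembles the power allocation of sparse superposition codes [JB14]. Lemma 1 is a Euclidean analogue of density-restoring partitions [GPW17] and is related to entropy-efficient decompositions of measures [Eld20]. Lemma 2 can be viewed as a tail version of the anti-concentration underlying Gap-Hamming lower bounds [CR12].

## 2 Problem statement

We use the model of [Hec21, Sec. 7] with $K$ tasks. In task $t$, the label $y\in\{-1,1\}$ is uniform and the feature vector has distribution $\mathcal N(y\mu_t,\sigma^2I)$. We take
$$\mu_t=x_t/\sqrt d,\qquad x_1,\dots,x_K\ \text{iid uniform on }\{-1,1\}^d,\qquad \sigma^2=\nu/d .$$
Such tasks arise from one hypercube task by randomly permuting the coordinates and flipping their signs. The parameter $\nu\ge0$ is the energy of the noise relative to that of the mean.

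With $\xi\sim\mathcal N(0,1)$, and with ties counted as errors, the linear classifier $\theta\neq0$ has risk
$$R_t(\theta)=\mathrm P_\xi\big[\langle\theta,x_t\rangle+\sqrt\nu\,\|\theta\|\,\xi\le0\big],\qquad R(\theta)=\frac1K\sum_{t=1}^KR_t(\theta).$$

A *learner with $m$ bits* has a state in $\{0,1\}^m$. At task $t$ it replaces the state by an arbitrary function of $t$, the old state and $\mu_t$. Its output $\theta$ is a function of the final state. All these functions may depend on a random seed that is not charged to the memory. A learner that knows $\mu_t$ can generate samples, so our lower bound also applies to learning from finite data.

Throughout, $d\to\infty$, the noise level $\nu=\nu(d)$ is bounded, and the target risk $\varepsilon=\varepsilon(d)$ satisfies $\varepsilon\to0$ and $\varepsilon\ge1/d$. Logarithms are natural, and
$$z=\sqrt{2\log(1/\varepsilon)},\qquad K^*=\frac d{z^2}\log\big(1+\min\{1/\nu,z^2\}\big).$$
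Hence $z\to\infty$, $z^2\le2\log d$, and $K^*=o(d)$. We write $c,C$ for positive numerical constants.

## 3 Continual learning algorithms and their memory

The following four algorithms serve as reference points.

i) **Joint training** stores all the means. It needs $Kd$ bits.

ii) **RSJ** stores the parameters and $s$ sketched Jacobian rows per task. It needs $d(1+Ks)$ numbers.

iii) **EWC and L2-regularization** coincide in this model, because the diagonal of each task's Hessian is a multiple of the identity. With $\lambda_1=0$, they compute
$$\theta_t=\arg\min_\theta\ (\langle\theta,\mu_t\rangle-1)^2+\sigma^2\|\theta\|^2+\lambda_t\|\theta-\theta_{t-1}\|^2. \tag{1}$$
They need $O(d)$ numbers.

iv) **Inflated projection** has a parameter $a\ge1$, starts from $\theta_0=0$, and computes
$$\theta_t=a\theta_{t-1}+\big(1-a\langle\theta_{t-1},\mu_t\rangle\big)\mu_t. \tag{2}$$
This is the point closest to $a\theta_{t-1}$ that fits the new class mean. For $a=1$ it is the Kaczmarz method. It needs $d$ numbers.

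## 4 Guarantees for learning many permuted tasks

We first record what is possible with knowledge of all the tasks.

**Proposition 1.**

*i) If $\sigma>0$ and the means are linearly independent, there are $\lambda_2,\dots,\lambda_K>0$ for which the output of EWC minimizes $R$ over all linear classifiers.*

*ii) Fix $\delta\in(0,1)$. If $\nu>0$ is fixed and $K\le(1-\delta)d/(\nu z^2)$, or if $\nu=0$ and $K\le cd$, then $\min_\theta R(\theta)\le\varepsilon$ with probability tending to one.*

Part i) generalizes Heckel's theorem, but each $\lambda_t$ may depend on all $K$ means. The next result needs no such knowledge.

**Theorem 1.** *Fix $\delta\in(0,1)$ and let $a^2=1+(1+\delta/3)^2z^2/d$. If $K\le(1-\delta)K^*$, then for all large $d$ inflated projection satisfies*
$$\mathrm E\,R_t(\theta_K)\le\varepsilon^{1+\delta/2}\qquad\text{for every }t\le K.$$
*In particular, $R(\theta_K)\le\varepsilon$ with probability tending to one. The same holds for an implementation with $O(d\log d)$ bits.*

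The inflation factor depends on neither $K$ nor $\nu$. Its purpose is to give earlier tasks larger margins, since they must survive more updates.

The following heuristic explains the formula for $K^*$. Normalize the final classifier to unit norm, and let $V_t$ be the squared norm contributed by the tasks after $t$. These tasks act on task $t$ like noise of variance $V_t$, so task $t$ needs margin $z\sqrt{V_t+\nu}$. Creating this margin uses squared norm $z^2(V_t+\nu)/d$. Going backwards in time, $V_t+\nu$ therefore grows by a factor $1+z^2/d$ per task, from $\nu$ to $1+\nu$. In addition, every task costs about $1/d$ for cancelling interference from the past, which acts as a noise floor of $z^{-2}$.

## 5 Negative results for all learners with subquadratic memory

Our main result is that nearly quadratic memory does not allow a learner to do better.

**Theorem 2.** *Fix $\delta\in(0,1)$. Suppose that*
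$$K\ge(1+\delta)K^*\qquad\text{and}\qquad m\le\frac{d^2}{\log^{17}(1/\varepsilon)}.$$
*Then the output of every learner with $m$ bits satisfies $R(\theta)>\varepsilon$ with probability $1-o(1)$, uniformly over the learners.*

We have not optimized the exponent 17. The theorem has three consequences.

**A sharp threshold for forgetting.** Take $\nu=0$ and $\varepsilon=1/d$. Each task is then either classified perfectly or lost, and
$$K^*=(1+o(1))\,\frac{d\log\log d}{2\log d}.$$
Below $(1-\delta)K^*$, the expected number of tasks lost by inflated projection is at most $d^{-\delta/2}$. Above $(1+\delta)K^*$, every learner with $d^2/\log^{17}d$ bits loses a task with probability tending to one.

**The price of matching joint training.** For fixed $\nu>0$, Proposition 1 and Theorem 2 show that these learners handle asymptotically at most a fraction $\nu\log(1+1/\nu)$ of the tasks that joint training handles. This is about $69\%$ for $\nu=1$ and $24\%$ for $\nu=0.1$. To do better, a learner must store $Kd$ bits, up to a polylogarithmic factor. So a memory proportional to the number of tasks times the number of parameters, as in RSJ, is essentially necessary even in this model.

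**Linearly many tasks.** If $K=\Omega(d)$ and $m=o(d^2)$, the risk cannot tend to zero in probability. Otherwise, letting $\varepsilon\to0$ slowly enough would contradict Theorem 2.

The proof turns the heuristic of Section 4 into a statement about arbitrary learners. After each block of tasks, we split the eventual output into a center of low complexity and a remainder that is small in every fixed direction. The memory is too small to stop the remainder from acting like Gaussian noise on that block, even in tails of probability $\varepsilon$. The center must therefore have large margins on the block, and this uses up norm at the rate predicted above.

## 6 Conclusion

In the hypercube model of the permutation problem, one stored vector attains the capacity of all learners with $d^2/\mathrm{polylog}(1/\varepsilon)$ bits. Going beyond it costs nearly as much as storing every class mean. Our results are asymptotic and concern linear classifiers. We leave open the trade-off within the remaining polylogarithmic range of memory, and the analogous question for nonlinear networks.

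## References

[BBS22] G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.

[Cos83] M. Costa. Writing on dirty paper. IEEE Trans. Inf. Theory, 1983.

[Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[CPP22] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.

[CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Computing, 2012.

[DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

[Evr+22] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

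[GH23] D. Goldfarb, P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. AISTATS, 2023.

[GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[Hec21] R. Heckel. Provable continual learning via sketched Jacobian approximations. arXiv:2112.05095, 2021.

[JB14] A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory, 2014.

[Kar+26] G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

[KHD20] J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.

[Kir+17] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. PNAS, 2017.

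[LWB25] H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.

[McE+87] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh. The capacity of the Hopfield associative memory. IEEE Trans. Inf. Theory, 1987.

[Ope26] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[SSV19] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Proof of Proposition 1

Here and in Appendix C we use the following bound [Ver12, Thm. 5.39]. If $X$ is uniform on $\{-1,1\}^{n\times d}$ with $n\le d$, then with probability at least $1-2e^{-c\sqrt d}$ its $n$ singular values satisfy
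$$|\sigma_i(X)-\sqrt d|\le C\sqrt n+d^{1/4}. \tag{3}$$

**Part i).** On the unit sphere, $KR(\theta)$ equals $F(\theta)=\sum_t\Phi(-\langle\theta,\mu_t\rangle/\sigma)$, where $\Phi$ is the standard normal distribution function. At every point, $-\nabla F$ is a combination of the means with positive coefficients, so it is nonzero. A minimizer $\theta^*$ of $F$ over the unit ball therefore lies on the sphere and is a positive multiple of $-\nabla F(\theta^*)$. Thus $\theta^*=\sum_tp_t\mu_t$ with all $p_t>0$.

With $\beta=\lambda_t/(\lambda_t+\sigma^2)$, the solution of (1) is
$$\theta_t=\beta\big(\theta_{t-1}+q(\lambda_t)\mu_t\big),\qquad q(\lambda_t)=\frac{1-\beta\langle\theta_{t-1},\mu_t\rangle}{\beta(1+\sigma^2+\lambda_t)}.$$
The function $q$ is continuous, tends to $\infty$ as $\lambda_t\to0$, and tends to $0$ as $\lambda_t\to\infty$. It therefore takes every positive value. Starting from $\theta_1=\mu_1/(1+\sigma^2)$, we can inductively make $\theta_t$ a positive multiple of $\sum_{j\le t}p_j\mu_j$.

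**Part ii).** Let $X$ have rows $x_t$. By (3), with probability tending to one, $Xw=\mathbf 1$ has a solution with $\|w\|^2\le K/\sigma_{\min}(X)^2$. If $\nu=0$, its risk is zero. If $\nu>0$, then $K=o(d)$, so $\|w\|^2\le(1+o(1))K/d$ and $R(w)\le\exp(-1/(2\nu\|w\|^2))\le\varepsilon$. ∎

## B Proof of Theorem 1: Analysis of inflated projection

**Rescaling.** Define
$$\bar z=(1+\delta/3)z,\qquad\bar\nu=\nu+\Big(\frac{\log z}{z}\Big)^2,\qquad V_t=\bar\nu\,\big(a^{2(K-t)}-1\big),\qquad y_t=\bar z\sqrt{V_t+\bar\nu}.$$
Then $y_{t-1}=ay_t$, $\;y_t\ge\log z$, and $V_t=\sum_{j>t}y_j^2/d$. In terms of $w_t=y_t\theta_t/\sqrt d$, the update (2) reads
$$w_t=\Big(I-\frac{x_tx_t^\top}d\Big)w_{t-1}+\frac{y_t}d\,x_t. \tag{4}$$
The two terms are orthogonal. Hence $\langle w_t,x_t\rangle=y_t$ and $\|w_t\|^2\le\|w_{t-1}\|^2+y_t^2/d$, which gives $\|w_t\|^2\le V_0$.

**Bounding the norm.** Let $\ell=\log(1+\min\{1/\nu,z^2\})$. We claim that $\log(1+1/\bar\nu)\ge(1-o(1))\ell$. If $\nu\ge1/z$, this holds because $\bar\nu/\nu\to1$. If $\nu<1/z$, then $\ell\ge\log z$ and $\log(1+1/\bar\nu)\ge\ell-\log(1+\log^2z)$.

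For large $d$ it follows that
$$\log a^{2K}\le\bar z^2K/d\le(1-\delta^2)\ell\le\log(1+1/\bar\nu).$$
So $V_0\le1$, and $\|w_t\|\le1$ for all $t$.

**Bounding the interference.** Fix $t$, and let $h_j=\langle w_j,x_t\rangle$. For $j>t$, equation (4) gives
$$h_j=\Big(1-\frac1d\Big)h_{j-1}+\frac{y_j\langle x_j,x_t\rangle}d-D_j,\qquad D_j=\frac{\langle w_{j-1},x_j\rangle\langle x_j,x_t\rangle-h_{j-1}}d .$$
With $\pi_j=(1-1/d)^{K-j}\in[1-K/d,1]$, we obtain $h_K=\pi_ty_t+S-D$, where
$$S=\sum_{j>t}\pi_j\frac{y_j\langle x_j,x_t\rangle}d,\qquad D=\sum_{j>t}\pi_jD_j .$$
Given $x_t$, the variable $S$ is a weighted sum of independent signs with variance at most $V_t$. So $S+\sqrt\nu\xi$ is sub-Gaussian with variance proxy $V_t+\bar\nu=y_t^2/\bar z^2$.

Given $x_1,\dots,x_{j-1}$, the variable $\sqrt d\,D_j$ is the centered product of two sub-Gaussian variables with variance proxy at most one. Its conditional moment generating function therefore satisfies $\mathrm E\,e^{\lambda D_j}\le e^{C\lambda^2/d}$ for $|\lambda|\le c\sqrt d$ [Ver12, Lemmas 5.14 and 5.15]. Consequently $\mathrm E\,e^{\lambda D}\le e^{C\lambda^2K/d}$. Taking $\lambda=z^2/\sqrt{\log z}$ and using $K/d\le3(\log z)/z^2$, we get
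$$\mathrm P\big[D\ge(\log z)^{3/4}\big]\le\exp\big(3Cz^2-z^2(\log z)^{1/4}\big)\le\varepsilon^2 .$$
Since $\pi_t\to1$ and $1+(\log z)^{3/4}=o(y_t)$,
$$\mathrm P\big[h_K+\sqrt\nu\xi\le1\big]\le e^{-(1-o(1))\bar z^2/2}+\varepsilon^2\le\tfrac12\varepsilon^{1+\delta/2}. \tag{5}$$
As $\|w_K\|\le1$, we conclude that $\mathrm E\,R_t(w_K)\le\mathrm P[h_K-\sqrt\nu|\xi|\le1]\le\varepsilon^{1+\delta/2}$. Markov's inequality gives the statement about $R$.

**Finite precision.** Run (4), and after each step round every coordinate toward zero to a multiple of $d^{-2}$. The norm stays at most one, so $O(d\log d)$ bits suffice. The update is non-expansive, so $w_K$ changes by at most $Kd^{-3/2}$ and $h_K$ by at most $K/d\le1$. The threshold $1$ in (5) absorbs this change. ∎

## C Proof of Theorem 2: The lower bound

All estimates below are uniform over deterministic learners, so we may fix the seed. We normalize the output to $\|\theta\|=1$. Fix $\gamma\in(0,1/40]$ with $(1-4\gamma)^{-3}<1+\delta$. Constants in $O(\cdot)$ may depend on $\gamma$. Set
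$$b=\Big\lfloor\frac d{z^3}\Big\rfloor,\qquad B=\Big\lfloor\frac{(1+\delta)K^*}b\Big\rfloor,\qquad\kappa=\frac{z^6}d,\qquad\tau=d^{-1/3},\qquad\zeta=(1-4\gamma)z .$$
For large $d$ we have $B\le z^2$. Since $\nu$ is bounded, $b=o(K^*)$. Every fixed power of $z$ is $d^{o(1)}$.

Call a random vector $r$ *$\rho$-spread* if $\|r\|\le\rho$ always and, for every unit vector $e$ and every $v>0$,
$$\mathrm P[\langle e,r\rangle\ge v]\le \exp(-v^2/\kappa),\qquad\mathrm P\big[\|r\|^2\le\rho^2-v\big]\le \exp(-v/\kappa). \tag{6}$$

The proof rests on two lemmas. The first splits any distribution into spread pieces, few of which carry almost all the mass.

**Lemma 1.** *Let $\theta$ be a random unit vector with finite support. The support can be partitioned into cells $A_1,A_2,\dots$, with centers $u(i)$ and radii $\rho(i)\le1$, such that $\theta-u(i)$ is $\rho(i)$-spread conditionally on $\theta\in A_i$. The index $N$ of the cell containing $\theta$ satisfies $\mathrm P[N>\lceil e^{2/\kappa}\rceil]\le\exp(-e^{1/\kappa})$.*

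The second says that a spread remainder causes errors unless the center has large margins.

**Lemma 2.** *Let $X$ be uniform on $\{-1,1\}^{b\times d}$, with rows $x_t$. Let $T$ be a finitely valued random variable with entropy $O(d^2/z^{32})$, and let $u$ and $\rho\le1$ be functions of $T$. Let $\theta$ be a random unit vector such that, given $T$, the vector $r=\theta-u$ is $\rho$-spread and independent of $X$. Then with probability $1-o(z^{-2})$ at least one of the following holds:*

*a) $\sum_{t=1}^bR_t(\theta)\ge b\,\varepsilon^{1-\gamma}$;*

*b) all but at most $\gamma b$ rows satisfy $\langle u,x_t\rangle\ge\zeta\sqrt{\rho^2+\nu}-1/10$.*

### C.1 Proof of the theorem from the lemmas

Call $Bb$ consecutive tasks a *window*. We show that, for any fixed window, with probability $1-o(1)$,
$$\sum_{t\in\text{window}}R_t(\theta)\ge b\,\varepsilon^{1-\gamma}. \tag{7}$$
This suffices. Since $K\ge Bb$, disjoint windows cover at least half of the tasks. By Markov's inequality, with probability $1-o(1)$ at least half of these windows satisfy (7). Then $R(\theta)\ge\varepsilon^{1-\gamma}/(4B)>\varepsilon$.

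**Decomposing the output.** Split the window into blocks $X_1,\dots,X_B\in\{-1,1\}^{b\times d}$. Let $M_0$ be the state before the window and $M_j$ the state after block $j$.

Let $T_{-1}$ be empty. For $j=0,\dots,B$, apply Lemma 1 to the conditional law of $\theta$ given $(T_{j-1},M_j)$. Let $N_j$, $u_j$ and $\rho_j$ be the index, center and radius of the cell containing $\theta$. Put
$$T_j=(T_{j-1},M_j,N_j),\qquad r_j=\theta-u_j .$$
Given $T_j$, the vector $r_j$ is $\rho_j$-spread. Also $\|u_j\|\le2$.

Lemma 2 applies to $(X_j,T_j)$ for each $j\ge1$. Indeed, given $M_0,\dots,M_j$, the output depends only on later tasks and is independent of $X_j$. Given these states, $N_0,\dots,N_j$ are functions of $\theta$, so conditioning on them preserves the independence. Moreover, $T_j$ is a function of $M_0,\dots,M_j$ and the final state, so its entropy is at most $(B+2)m=O(d^2/z^{32})$.

**Typical events.** With probability $1-o(1)$, the conclusion of Lemma 2 and the following three statements hold for all blocks simultaneously.

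1. We have $\|X_j\|^2\le(1+\gamma)d$. This follows from (3).

2. We have
$$\|u_{j-1}\|^2=1-\rho_{j-1}^2+O(\tau),\qquad\rho_{j-1}^2-\rho_j^2=\|u_j-u_{j-1}\|^2+O(\tau). \tag{8}$$
The centers $u_0,\dots,u_j$ are functions of $T_j$. Since $\tau^2/\kappa=d^{1/3}/z^6$, property (6) and a union bound give $|\langle u_i,r_j\rangle|\le2\tau$ and $\rho_j^2-\tau\le\|r_j\|^2\le\rho_j^2$ for all $0\le i\le j\le B$. Now expand the squared norms of $\theta=u_{j-1}+r_{j-1}$ and $r_{j-1}=r_j+(u_j-u_{j-1})$.

3. We have $\|X_ju_{j-1}\|\le4\sqrt b$, and at least $b/20$ rows of $X_j$ satisfy $\langle u_{j-1},x_t\rangle\le-\|u_{j-1}\|/2$.

To prove statement 3, fix a unit vector $e$ and let $h=\langle e,x_t\rangle$. Since $\mathrm E\exp(h^2/4)\le\sqrt2$, we have $\|X_je\|\le2\sqrt b$ except with probability $\exp(-cb)$. Since $h$ is symmetric and $\mathrm E\,h^4\le3$, the Paley–Zygmund inequality gives $\mathrm P[h\le-1/2]\ge3/32$. So at least $b/20$ rows have $h\le-1/2$, except with probability $\exp(-cb)$.

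By Lemma 1, with probability $1-o(1)$ all $N_i$ are at most $\lceil e^{2/\kappa}\rceil$. In that case $u_{j-1}$ belongs to a list of at most $\lceil e^{2/\kappa}\rceil^B=\exp(o(b))$ vectors. This list is determined by $M_0,\dots,M_{j-1}$, which are independent of $X_j$. A union bound over the list and the blocks proves statement 3.

**The cost of one block.** Suppose these events hold and (7) fails. Then alternative b) of Lemma 2 holds for every block. Write $\Gamma_j=\zeta\sqrt{\rho_j^2+\nu}$.

If $\Gamma_j\ge10/\gamma$, then statements 1 and 3 give
$$\sqrt{(1+\gamma)d}\,\|u_j-u_{j-1}\|\ge\|X_ju_j\|-\|X_ju_{j-1}\|\ge\sqrt{(1-\gamma)b}\,\Big(\Gamma_j-\frac1{10}\Big)-4\sqrt b\ge(1-1.41\gamma)\Gamma_j\sqrt b .$$
By (8) and $\tau=o(b/d)$, this implies
$$\rho_{j-1}^2-\rho_j^2\ge(1-4\gamma)\frac bd\,\Gamma_j^2=(1-4\gamma)^3\,\frac{z^2b}d\,(\rho_j^2+\nu). \tag{9}$$

If $\Gamma_j<10/\gamma$, then $\rho_j^2=O(z^{-2})$, and we claim that
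$$\rho_{j-1}^2-\rho_j^2\ge cb/d. \tag{10}$$
If $\|u_{j-1}\|<1/2$, this is immediate, because (8) gives $\rho_{j-1}^2\ge3/4-o(1)$. Otherwise, by statement 3 and alternative b), at least $b/40$ rows satisfy $\langle u_j-u_{j-1},x_t\rangle\ge1/4-1/10$. Statement 1 and (8) then give (10).

**Counting the blocks.** By (9) and (10), the radii decrease. So the blocks with $\Gamma_j\ge10/\gamma$ are $j=1,\dots,J$ for some $J\ge0$. If $J\ge1$, then $\rho_J^2+\nu\ge\max\{\nu,z^{-2}\}$, and (9) yields
$$\Big(1+(1-4\gamma)^3\frac{z^2b}d\Big)^J\le\frac{\rho_0^2+\nu}{\rho_J^2+\nu}\le1+\min\{1/\nu,z^2\}.$$
Since $z^2b/d\to0$, we obtain $Jb\le\big((1-4\gamma)^{-3}+o(1)\big)K^*$.

If $J<B$, then (10) gives $(B-J-1)cb/d\le\rho_{J+1}^2=O(z^{-2})$, so $(B-J)b=O(d/z^2)$. In this case also $\nu=O(z^{-2})$. Hence $K^*z^2/d\to\infty$ and $(B-J)b=o(K^*)$.

Altogether, $Bb\le\big((1-4\gamma)^{-3}+o(1)\big)K^*$. This contradicts $Bb\ge(1+\delta)K^*-b$ and the choice of $\gamma$. So (7) holds on the typical events. ∎

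### C.2 Proof of Lemma 1

Let $\pi$ be the law of $\theta$. Among nonempty subsets $A$ of its support and vectors $u\in\mathbb R^d$, minimize
$$\max_{\theta\in A}\|\theta-u\|^2+\kappa\log\frac1{\pi(A)} .$$
A minimizer $(A,u)$ exists, because there are finitely many sets and each has a smallest enclosing ball. Let $\rho^2$ be the first term at the minimizer. The whole support with $u=0$ has value one, so $\rho\le1$ and $\pi(A)\ge e^{-1/\kappa}$.

Fix a unit vector $e$ and $v>0$, and let $A'=\{\theta\in A:\langle e,\theta-u\rangle\ge v\}$. On $A'$ we have $\|\theta-u-ve\|^2\le\rho^2-v^2$. If $A'$ is nonempty, comparing $(A,u)$ with $(A',u+ve)$ gives $\kappa\log(\pi(A)/\pi(A'))\ge v^2$. This is the first inequality in (6). The second follows in the same way from the set $\{\theta\in A:\|\theta-u\|^2\le\rho^2-v\}$ with center $u$.

Take $A_1=A$, condition $\pi$ on the complement, and repeat until the support is exhausted. Each step removes at least a fraction $e^{-1/\kappa}$ of the remaining mass. Thus $\mathrm P[N>n]\le\exp(-ne^{-1/\kappa})$ for every integer $n$. ∎

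### C.3 Proof of Lemma 2

Put $\tilde\nu=\nu+z^{-4}$ and $\omega=\sqrt{\rho^2+\tilde\nu}\ge z^{-2}$. Define the set of rows with small margin,
$$\mathcal I=\{t:\langle u,x_t\rangle<\zeta\omega-1/10\}.$$
If $|\mathcal I|\le\gamma b$, then b) holds. We show that, outside an event of probability $o(z^{-2})$, the inequality $|\mathcal I|>\gamma b$ implies a).

Call $r$ *regular* if $\|r\|_\infty\le\tau$ and $\|r\|^2\ge\rho^2-\tau$. By (6), applied in particular to the signed coordinate vectors, $r$ is regular except with probability $\exp(-d^{1/4})$.

**Step 1: Coupling with fresh rows.** Marton's inequality [Mar86] states that any law on $\{-1,1\}^n$, with relative entropy $\Delta$ with respect to the uniform law, can be coupled to the uniform law with expected Hamming distance at most $\sqrt{n\Delta}$.

Apply it to the law of $X$ given $(T,\mathcal I)$. The average relative entropy is the mutual information between $X$ and $(T,\mathcal I)$. This is at most $H(T)+b=O(bd/z^{29})$. By Jensen's inequality, we obtain a matrix $G$ with rows $g_t$ that is uniform given $(T,\mathcal I)$ and satisfies
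$$\mathrm E\sum_t\|x_t-g_t\|^2=O\big(bd\,z^{-29/2}\big).$$
We generate $G$ from $(X,T)$ with fresh randomness. Then, given $T$, the vector $r$ is independent of $(X,G)$. Since $\mathcal I$ is a function of $(X,T)$, the matrix $G$ is uniform given $(T,\mathcal I,r)$.

Define two sets of exceptional rows:
$$\mathcal F=\{t:\|x_t-g_t\|^2>d/z^{10}\},\qquad\mathcal D=\{t\notin\mathcal F:|\langle r,x_t-g_t\rangle|>1/20\}.$$
Markov's inequality, and (6) conditionally on $(X,G,T)$, give
$$\mathrm E|\mathcal F|=O(bz^{-9/2}),\qquad\mathrm E|\mathcal D|\le2b\,e^{-z^4/400}. \tag{11}$$
The set $\mathcal F$ may be far larger than the number of errors we are looking for. The next two steps show that it does not contain most of them.

**Step 2: Many fresh rows fall in the tail.** Fix $T$ and a regular $r$. For $g$ uniform on $\{-1,1\}^d$ and an independent $\xi\sim\mathcal N(0,1)$, let
$$Y=\frac{\langle r,g\rangle+\sqrt{\tilde\nu}\,\xi}\omega,\qquad\alpha=(1-3\gamma)z,\qquad L=\frac{e^{-\alpha Y}}{\mathrm E\,e^{-\alpha Y}} .$$
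The vector $h=\alpha r/\omega$ satisfies $\|h\|\le z$ and $\|h\|_\infty\le z^3\tau$. Also $1-z^4\tau\le(\|r\|^2+\tilde\nu)/\omega^2\le1$. A Taylor expansion gives
$$\log\mathrm E\,e^{-\alpha Y}=\sum_i\log\cosh h_i+\frac{\alpha^2\tilde\nu}{2\omega^2}=\frac{\alpha^2}2+o(1).$$
Under the law with density $L$, the variables $g_i$ and $\xi$ remain independent. Under this law, $Y$ has variance at most one and mean
$$-\sum_i\frac{r_i}\omega\tanh h_i-\frac{\alpha\tilde\nu}{\omega^2}=-\alpha+o(1).$$

Define
$$\varphi(g,r)=\mathrm E_\xi\big[L\cdot1\{|Y+\alpha|\le\gamma z\}\big],$$
and set $\varphi=0$ for irregular $r$. For regular $r$, Chebyshev's inequality under the tilted law gives $1/2\le\mathrm E_g\,\varphi\le1$. On the event $|Y+\alpha|\le\gamma z$ we have $Y\le-\zeta$ and
$$L\le e^{\alpha^2/2+\alpha\gamma z+o(1)}\le e^{(1-2\gamma)^2z^2/2}\le\Lambda:=\varepsilon^{-(1-2\gamma)} .$$
Therefore
$$\varphi(g,r)\le\Lambda\,\mathrm P_\xi[Y\le-\zeta]\le\Lambda\le d^{1-2\gamma}. \tag{12}$$

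Condition on $(T,\mathcal I,r)$ with $r$ regular and $|\mathcal I|>\gamma b$. The variables $\varphi(g_t,r)$ are then independent, with mean at least $1/2$ and variance at most $\Lambda$. By Chebyshev's inequality,
$$\sum_{t\in\mathcal I}\varphi(g_t,r)\ge\gamma b/4, \tag{13}$$
except with probability $16\Lambda/(\gamma b)=o(z^{-2})$.

**Step 3: The exceptional rows contribute little.** For regular $r$, let $q=\tanh(\alpha r/\omega)$, taken coordinatewise. Then
$$\varphi(g,r)\le\mathrm E_\xi L=\prod_i(1-g_iq_i).$$
Let $\bar\varphi_T(g)=\mathrm E[\varphi(g,r)\mid T]$. Let $r'$ be an independent copy of $r$ given $T$, with corresponding vector $q'$. With expectations conditional on $T$,
$$\mathrm E_g\,\bar\varphi_T(g)^2\le\mathrm E\Big[1\{r,r'\text{ regular}\}\prod_i(1+q_iq_i')\Big]\le\mathrm E\big[1\{r,r'\text{ regular}\}\,e^{\langle q,q'\rangle}\big].$$
For regular $r,r'$, the bound $|\tanh v-v|\le|v|^3$ gives $\langle q,q'\rangle=(\alpha/\omega)^2\langle r,r'\rangle+o(1)$. By (6), $\langle r,r'\rangle\le\tau$ except with probability $\exp(-d^{1/4})$. Moreover, $\langle q,q'\rangle\le z^2$ always. Hence
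$$\mathrm E_g\,\bar\varphi_T(g)^2\le e^{z^6\tau+o(1)}+e^{z^2-d^{1/4}}\le2 .$$

The set $\mathcal F$ is a function of $(X,G)$, which is independent of $r$ given $T$. Each $g_t$ is uniform given $T$. The Cauchy–Schwarz inequality and (11) therefore give
$$\mathrm E\sum_{t\in\mathcal F}\varphi(g_t,r)=\mathrm E\sum_{t\in\mathcal F}\bar\varphi_T(g_t)\le\sqrt{2b\,\mathrm E|\mathcal F|}=O(bz^{-9/4}).$$
By (11) and (12), the expected sum over $\mathcal D$ is at most $2b\,e^{z^2/2-z^4/400}$. By Markov's inequality, except with probability $o(z^{-2})$,
$$\sum_{t\in\mathcal F\cup\mathcal D}\varphi(g_t,r)\le\gamma b/8. \tag{14}$$

**Step 4: Returning to the true rows.** Let $t\in\mathcal I\setminus(\mathcal F\cup\mathcal D)$. If $\langle r,g_t\rangle+\sqrt{\tilde\nu}\,\xi\le-\zeta\omega$, then
$$\langle\theta,x_t\rangle+\sqrt{\tilde\nu}\,\xi\le\Big(\zeta\omega-\frac1{10}\Big)+\frac1{20}-\zeta\omega=-\frac1{20}.$$
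Write $\sqrt{\tilde\nu}\,\xi=\sqrt\nu\,\xi_1+z^{-2}\xi_2$ with independent standard Gaussians $\xi_1,\xi_2$. The displayed inequality requires $\langle\theta,x_t\rangle+\sqrt\nu\,\xi_1\le0$ or $\xi_2\le-z^2/20$. With (12), this shows that
$$\varphi(g_t,r)/\Lambda\le R_t(\theta)+e^{-z^4/800}.$$
Summing over these rows and using (13) and (14), we obtain for large $d$
$$\sum_{t=1}^bR_t(\theta)\ge b\Big(\frac\gamma8\,\varepsilon^{1-2\gamma}-e^{-z^4/800}\Big)\ge b\,\varepsilon^{1-\gamma}.$$
This is alternative a). ∎
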